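# A UNIQUENESS THEOREM FOR THE HILBERT KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a regression estimate coherent if its value on the union of two samples lies between its values on the two samples. We show that, away from the data points, the Hilbert kernel estimate is the only coherent estimate that is invariant under the similarities of $\mathbb R^d$ and weakly consistent whenever $X$ has a density and $Y$ is bounded. No linearity or continuity is assumed, and the conclusion is an identity at every sample size. We also show that two weaknesses of the Hilbert estimate are shared by all coherent consistent estimates, invariant or not. At almost every $x$ at which $Y$ is noisy, such an estimate diverges almost surely, and its mean squared errors $r_n$ satisfy $\sum r_n/n=\infty$. This bound on the rate is sharp.

**Keywords and phrases.** Nonparametric regression, Hilbert kernel, Simpson's paradox, invariance, ladder epochs, rate of convergence.

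**Mathematics Subject Classifications:** Primary 62G08. Secondary 62A01, 60G50.

## 1. Introduction.

A *sample* is a finite nonempty list $D=((x_1,y_1),\ldots,(x_n,y_n))$ of points of $\mathbb R^d\times\mathbb R$. We write $D+D'$ for the concatenation of two samples and $kD$ for $k$ copies of $D$. An *estimate* is any real function $T(x;D)$ that is Borel measurable for each sample size and does not depend on the order of the list.

Let $\mathcal P$ be the class of distributions of $(X,Y)$ for which $X$ has a density and $Y$ is bounded. Let $\mu$ be the law of $X$, let $m(x)=\mathbf E\{Y|X=x\}$, and let $D_n$ consist of $n$ i.i.d. copies of $(X,Y)$, independent of $X$. Put $m_n(x)=T(x;D_n)$. We call $T$ *consistent* if $m_n(X)-m(X)\to0$ in probability for every distribution in $\mathcal P$.

Devroye, Györfi and Krzyżak (1998) studied the *Hilbert estimate*

$$H(x;D)=\frac{\sum_i y_i\|x-x_i\|^{-d}}{\sum_i\|x-x_i\|^{-d}},$$

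one of the interpolation formulas of Shepard (1968). At a data point we define it as the average of the labels observed there. They proved that for every distribution in $\mathcal P$, $H(x;D_n)\to m(x)$ in probability at $\mu$-almost all $x$. They also gave one distribution for which almost sure convergence fails, and indicated why no other exponent is consistent. The other exponents were analyzed in detail by Barzilai, Kornowski and Shamir (2025). Wang and Scott (2022) extended the consistency to manifolds. Mitra and Sire (2021) showed that, under regularity conditions, the mean squared error is asymptotic to $\mathrm{Var}\{Y|X=x\}/\log n$. Interpolation is not the cause of this slow rate, since singular kernels with a bandwidth attain minimax rates (Belkin, Rakhlin and Tsybakov, 2019).

These papers compare $H$ with other kernel estimates. We ask what distinguishes it among *all* estimates, and what causes its weaknesses. Since its kernel does not depend on $n$, the Hilbert estimate satisfies

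$$\min\{T(x;D),T(x;D')\}\le T(x;D+D')\le\max\{T(x;D),T(x;D')\}.\tag{1}$$

Thus it is free of Simpson's paradox: if two data sets both place $m(x)$ above some level, so do the pooled data. The usual estimates lack this property. For example, if the labels in order of distance from $x$ are $1,1,0,0,0,0$, then the 3-nearest neighbor estimate is $2/3$, yet the sample splits into two halves on each of which it is $1/3$.

We call $T$ *coherent* if (1) always holds. We call it *almost surely coherent* if (1) holds with probability one when $x$, $D$ and $D'$ are drawn independently, with any fixed sample sizes, from any distribution in $\mathcal P$. We call it *invariant* if it is unchanged when one similarity $z\mapsto a+\lambda Uz$, with $\lambda>0$ and $U$ orthogonal, is applied to $x$ and to all the $x_i$. The Hilbert estimate is consistent, coherent and invariant. Let $y_-(x)$ and $y_+(x)$ be the endpoints of the support of $Y$ given $X=x$.

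**THEOREM.** *Let $T$ be consistent and almost surely coherent.*

*(i) If $T$ is invariant, then for every $n$ and all $y_1,\ldots,y_n$, we have $T(x;D)=H(x;D)$ for Lebesgue-almost all $(x,x_1,\ldots,x_n)$. If $T$ is also coherent, then $T(x;D)=H(x;D)$ for every sample $D$ and every $x\notin\{x_1,\ldots,x_n\}$.*

*(ii) Whether or not $T$ is invariant, for every distribution in $\mathcal P$ and $\mu$-almost all $x$,*

$$\liminf_{n\to\infty} m_n(x)\le y_-(x),\qquad \limsup_{n\to\infty} m_n(x)\ge y_+(x)\qquad\text{almost surely.}$$

*(iii) Likewise, at $\mu$-almost all $x$ with $y_-(x)<y_+(x)$,*

$$\sum_{n=1}^\infty\frac1n\,\mathbf E\{(m_n(x)-m(x))^2\}=\infty .$$

In part (i), an asymptotic requirement determines the estimate even on samples of size two. Parts (ii) and (iii) hold for each individual distribution. For instance, no coherent consistent estimate has mean squared error $O((\log n)^{-1-\epsilon})$ for even one noisy distribution in $\mathcal P$.

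The closest earlier work lies outside nonparametric estimation. Versions of (1) lead to scoring rules in voting (Smith, 1973; Young, 1975). They lead to kernel-weighted predictions in case-based decision theory (Gilboa and Schmeidler, 2003; Billot, Gilboa, Samet and Schmeidler, 2005; Gilboa, Lieberman and Schmeidler, 2006), and to generalized $\psi$-estimators (Barczy and Páles, 2024). These representation theorems add an Archimedean or richness axiom, and they leave the kernel or score arbitrary. Pivato (2013) drops the Archimedean axiom and obtains scores in an ordered group. Billot, Gilboa and Schmeidler (2008) single out exponential kernels by further axioms. To our knowledge, statistical consistency has not been used as an axiom in that literature. Here it replaces the Archimedean axiom and also identifies the kernel. Those theorems also use samples with repeated points, about which almost sure coherence says nothing.

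## 2. Proof of part (i) of the Theorem.

By invariance, $T(x;D)=T(0;D-x)$, where $D-x$ is $D$ with $x$ subtracted from each location. Let $G$ be the group of maps $z\mapsto\lambda Uz$. It is transitive on $\mathbb R^d\setminus\{0\}$, so $T(0;(z,y))$ has the same value $e(y)$ for all $z\neq0$. If $Y\equiv y$, then (1) gives $m_n(X)=e(y)$ almost surely. Consistency therefore forces $e(y)=y$.

Fix a finite set $\mathcal Y$ of labels and a number $c\notin\mathcal Y$. A *point* is now a pair $u=(z,y)$ with $z\ne0$ and $y\in\mathcal Y$. It is *high* if $y>c$ and *low* if $y<c$. "Almost every sample" refers to Lebesgue measure on the locations, for each list of labels. Define the *value* of a sample by

$$g(D)=I_{T(0;D)>c}.$$

Then $g$ is $G$-invariant, high points have value 1, and low points have value 0. Taking $X$ normal and $Y$ independent and uniform on $\mathcal Y$, we see that for almost every $(D,D')$,

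$$g(D)=g(D')\ \Longrightarrow\ g(D+D')=g(D).\tag{2}$$

For every distribution in $\mathcal P$ with labels in $\mathcal Y$, consistency gives

$$\mathbf P\{g(D_n-X)=1,\ m(X)<c\}+\mathbf P\{g(D_n-X)=0,\ m(X)>c\}\to0.\tag{3}$$

The next lemma removes the exceptional set in (2). It is proved at the end of the section.

**LEMMA 1.** *After a change on a null set of samples, $g$ keeps the properties above, satisfies (2) for all $D,D'$, and depends only on the labels and the norms of the locations. Moreover, it is monotone in each norm, in a direction that depends only on the corresponding label.*

We work with this version of $g$.

**Part I. Exchange rates.** Since $g(kD)=g(D)$, we may extend $g$, by clearing denominators, to nonzero formal sums of points with nonnegative rational coefficients. Property (2) remains true. For $u$ high and $v$ low, let

$$\rho(u,v)=\sup\{r\in\mathbb Q,\ r\ge0:\ g(u+rv)=1\}\in[0,\infty].$$

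Then $g(u+rv)=0$ for $r>\rho(u,v)$. Also $g(u+rv)=1$ for $r<\rho(u,v)$, because for $r<r'$ the sum $u+rv$ is a convex combination of $u$ and $u+r'v$.

**LEMMA 2.** *(a) Let $D$ contain both high and low points. Let $s$ be a positive function on its points, with sum $S_+$ over the high points and sum $S_-$ over the low points. If $\rho(u,v)\ge s(u)/s(v)$ for all high $u$ and low $v$ in $D$, and $S_+>S_-$, then $g(D)=1$. If both inequalities are reversed, then $g(D)=0$.*

*(b) If $\rho(u,v),\rho(u',v')>0$ and $\rho(u,v'),\rho(u',v)<\infty$, then*

$$\rho(u,v)\rho(u',v')\le\rho(u,v')\rho(u',v).$$

PROOF. (a) Let $(p_u)$ and $(q_v)$ be positive rational probability vectors on the high and the low entries of $D$. Then

$$D=\sum_{u,v}(q_v\,u+p_u\,v).$$

Take $p_u$ close to $s(u)/S_+$ and $q_v$ close to $s(v)/S_-$. In the first case, $p_u/q_v<\rho(u,v)$ for all $u,v$, so every term has value 1. In the second case every term has value 0. Now apply (2).

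(b) Otherwise there are positive rationals $r_1<\rho(u,v)$, $r_2<\rho(u',v')$, $r_3>\rho(u,v')$ and $r_4>\rho(u',v)$ with $r_1r_2=r_3r_4$. With $k=r_1/r_4=r_3/r_2$,

$$(u+r_1v)+k(u'+r_2v')=(u+r_3v')+k(u'+r_4v).$$

By (2), the left side has value 1 and the right side has value 0, a contradiction. $\square$

**Part II. Identification of the rates.** Fix labels $y>c>y'$. We show that

$$\rho((z,y),(z',y'))=\frac{(y-c)\|z\|^{-d}}{(c-y')\|z'\|^{-d}}.\tag{4}$$

By Lemma 1, the left side is a monotone function $R(t)$ of $t=\log(\|z'\|/\|z\|)$. Any four numbers with $t_1+t_2=t_3+t_4$ occur as the values of $t$ for the four pairs in Lemma 2(b).

Let $J$ be the interval on which $0<R<\infty$. Take $t,t'\in J$ and put $t''=2t-t'$. If $R(t'')<\infty$, Lemma 2(b) gives $R(t)^2\le R(t')R(t'')$, and so $R(t'')>0$. If $R(t'')>0$, it gives the reverse inequality, and so $R(t'')<\infty$. Hence $t''\in J$ and $R(t)^2=R(t')R(t'')$.

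If $J$ has more than one point, it follows that $J=\mathbb R$ and that $\log R$ is a monotone solution of Jensen's equation, hence affine. If $J$ has at most one point, then $R$ is eventually $0$ or eventually $\infty$ as $t\to\infty$. Therefore, unless $R(t)=\kappa e^{dt}$ with $0<\kappa<\infty$, one of the following holds for some $t_0>0$:

(A) $R(t)\ge e^{\beta t}$ for all $t\ge t_0$, with some $\beta>d$.

(B) $R(t)\le e^{\beta t}$ for all $t\ge t_0$, with some $0<\beta<d$.

Suppose (A). Let $X$ be uniform on $[0,1]^d$. Let $Y$ be independent of $X$, equal to $y$ with probability $p$ and to $y'$ otherwise, where $p>0$ is so small that $m<c$. Fix $x\in(0,1)^d$ and put $W_i=V_d\|X_i-x\|^d$, where $V_d$ is the volume of the unit ball. The density of $W_i$ is at most one, and equals one near zero. Put $a=\beta/d>1$, and choose $0<\delta\le e^{-dt_0}$ with $\delta^a\le(a-1)/2$.

Consider the event that exactly one $W_i$ is at most $1/n$, and that this observation is high and has $W_i\le\delta/n$. Its probability tends to $p\delta/e$. Given this event, the sum of $W_j^{-a}$ over the other observations has mean at most

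$$\frac{n-1}{1-1/n}\int_{1/n}^\infty w^{-a}\,dw=\frac{n^a}{a-1}.$$

By Markov's inequality, the sum is less than $(n/\delta)^a\le W_i^{-a}$ with conditional probability at least $1/2$. In that case Lemma 2(a), with $s=W^{-a}$, shows that the $i$-th point together with all the low points has value 1. Adding the remaining high points preserves this value. Thus

$$\liminf_{n\to\infty}\mathbf P\{g(D_n-x)=1\}\ge \frac{p\delta}{2e},$$

which contradicts (3) by Fatou's lemma.

Suppose (B). With probability $p$, let $X$ be uniform on the unit ball and $Y=y$. Otherwise let $X$ be uniform on a second unit ball and $Y=y'$. Place the second ball so far away that, seen from any $x$ in the first ball, every pair of a high and a low observation has $t\ge t_0$. Take $s=\|X_i-x\|^{-\beta}$. Since $\beta<d$, the law of large numbers gives

$$\lim S_+/n\le C_1p,\qquad \lim S_-/n\ge C_2(1-p),$$

with $C_1,C_2\in(0,\infty)$ independent of $p$ and of $x$ in the first ball. For small $p$, Lemma 2(a) gives $g(D_n-x)\to0$ almost surely. As $m(x)=y>c$, this contradicts (3).

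Hence $R(t)=\kappa e^{dt}$. Return to the distribution used for (A), now with arbitrary $p\in(0,1)$. By the theorem of Devroye, Györfi and Krzyżak quoted in Section 1, the total Hilbert weight of the high observations tends to $p$ in probability. Apply Lemma 2(a) with $s=\kappa\|z\|^{-d}$ at high points and $s=\|z\|^{-d}$ at low points. It shows that $g(D_n-X)$ tends in probability to 1 if $\kappa p>1-p$, and to 0 if $\kappa p<1-p$. By (3), the same change occurs at $(y-c)p=(c-y')(1-p)$. Thus $\kappa=(y-c)/(c-y')$, which proves (4).

**Part III. Conclusion.** Apply Lemma 2(a) with $s(z,y)=|y-c|\,\|z\|^{-d}$. By (4), $g(D)=1$ if $H(0;D)>c$, and $g(D)=0$ if $H(0;D)<c$. For samples with only high or only low points this follows directly from (2). Letting $c$ range over the rationals outside $\mathcal Y$, we get $T(0;D)=H(0;D)$ for almost every $D$. Since $\mathcal Y$ was arbitrary, the first assertion of (i) follows.

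Now let $T$ be coherent, and let $D=((z_i,y_i))_{i\le n}$ be any sample with all $z_i\ne0$. Take i.i.d. random $\sigma_1,\ldots,\sigma_n\in G$, distributed according to normalized Haar measure on a small neighborhood of the identity. Then $\sigma_1z$ has a density for each $z\neq0$. With indices modulo $n$, put

$$D^{(k)}=((\sigma_{i+k}z_i,\,y_i))_{i\le n}.$$

Up to order, $\sum_kD^{(k)}=\sum_j\sigma_jD$. By invariance and (1), the estimate on this pooled sample equals $T(0;D)$. Within each $D^{(k)}$ the locations are independent and have densities, so $T(0;D^{(k)})=H(0;D^{(k)})$ almost surely. By (1) again,

$$\min_kH(0;D^{(k)})\le T(0;D)\le\max_kH(0;D^{(k)}).$$

Both bounds tend to $H(0;D)$ as the neighborhood shrinks. $\square$

PROOF OF LEMMA 1. The first step is a measurable version of the swapping argument used for simple games (see Taylor and Zwicker, 1999). Let $\pi$ be a probability measure on the set of all samples together with the empty list. Choose it to charge the empty list and, for each list of labels, to be equivalent to Lebesgue measure. Fix a label $y$ and put

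$$F_z=\{D:\ g(D+(z,y))=1\}.$$

If $D\in F_z\setminus F_{z'}$ and $D'\in F_{z'}\setminus F_z$, then $D+D'+(z,y)+(z',y)$ splits into two samples of value 1, and also into two samples of value 0. By (2) and Fubini's theorem,

$$\pi(F_z\setminus F_{z'})\,\pi(F_{z'}\setminus F_z)=0\tag{5}$$

for almost all $(z,z')$.

We have $F_{\sigma z}=\sigma F_z$ for $\sigma\in G$. For any Borel set $F$, $\pi(\sigma F\,\triangle\,F)\to0$ as $\sigma$ tends to the identity, by the continuity of linear changes of variable in $L_1$. So $z\mapsto F_z$ is continuous in measure, and (5) holds for all $z,z'\neq0$. In other words, the sets $F_z$ are totally ordered by inclusion modulo null sets.

If $\|z\|=\|z'\|$, a reflection exchanges $z$ and $z'$, and it turns either inclusion between $F_z$ and $F_{z'}$ into the other. Thus we may write $F_z=F(\log\|z\|)$ modulo null sets. By dilation invariance, the set of $h$ with $F(t)\subseteq F(t+h)$ does not depend on $t$. This set is closed, is closed under addition, and contains $h$ or $-h$ for each $h$. It therefore contains arbitrarily small numbers of one sign, and hence the whole half-line of that sign. Choose $\eta_y=\pm1$ so that $F_z$ is nondecreasing in

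$$\theta(z,y)=\eta_y\log\|z\|.$$

Fix a list of $n$ labels. Let $\theta(D)\in\mathbb R^n$ be the vector of the $\theta$'s of the points of $D$, and read inequalities between vectors coordinatewise. Replacing one point at a time and using Fubini's theorem, we obtain

$$g(D)\le g(D')\quad\text{for almost all }(D,D')\text{ with }\theta(D)<\theta(D').\tag{6}$$

Set $\hat g(D)=1$ if $g=1$ almost everywhere on $\{\theta>\theta(D)\}$, and $\hat g(D)=0$ otherwise. In the latter case there is an $\epsilon>0$ such that $g$ vanishes on a subset of $\{\theta>\theta(D)+\epsilon\}$ of positive measure. By (6), $g=0$ almost everywhere on $\{\theta<\theta(D)+\epsilon\}$. In both cases, for all small $\epsilon$, we have $g=\hat g(D)$ almost everywhere on the box

$$B_\epsilon(D)=\{\theta(D)<\theta<\theta(D)+\epsilon\}.$$

Since $B_\epsilon(D+D')=B_\epsilon(D)\times B_\epsilon(D')$, the function $\hat g$ satisfies (2) everywhere. By its definition it is symmetric and $G$-invariant, is a nondecreasing function of $\theta$, and agrees with $g$ on single points.

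It remains to compare $\hat g$ with $g$. We have just seen that $\{\hat g=0\}$ is open and that $g=0$ almost everywhere on it. The interior of $\{\hat g=1\}$ is covered by countably many sets $\{\theta>\theta(D)\}$ with $\hat g(D)=1$, so $g=1$ almost everywhere there. Finally, the boundary of an increasing subset of $\mathbb R^n$ meets each line parallel to $(1,\ldots,1)$ at most once, and is thus a null set. Hence $\hat g=g$ almost everywhere, and (3) is unaffected. $\square$

## 3. Proof of parts (ii) and (iii) of the Theorem.

Without invariance we have no formula for $T$. Instead we apply fluctuation theory directly to (2). The idea is that if the waiting time for an estimate above $c$ has a finite mean, then the estimate cannot react to extra low labels in a small enough ball.

Fix a distribution $P\in\mathcal P$ and a rational $c$. Put

$$g_x(D)=I_{T(x;D)>c},\qquad \tau(x)=\inf\{n\ge1:\ m_n(x)>c\}.$$

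For $\mu$-almost all $x$, the function $g_x$ satisfies (2) almost surely for independent samples from $P$. We consider only such $x$. Let $A$ be the set of those with

$$\mathbf P\{Y<c\,|\,X=x\}>0\quad\text{and}\quad\mathbf E\tau(x)<\infty.$$

We claim that $\mu(A)=0$. For $x\in A$, choose a positive integer $k$ with

$$\mathbf E\{(Y-c)(1+kI_{Y<c})\,|\,X=x\}<0.$$

Since $\mu$ has no atoms, dominated convergence provides a ball $B\ni x$, with rational center and radius, such that $k\,\mathbf E\{\tau(x)I_{X_1\in B}\}<1$. Let $h(z,y)=kI_{z\in B,\,y<c}$, and let $Q$ be the probability measure proportional to $(1+h)P$. Then $Q\in\mathcal P$, and the regression function of $Q$ is less than $c$ at $x$. But by Lemma 4 below, for samples from $Q$, we have $T(x;D_n)>c$ with probability tending to one.

There are only countably many pairs $(k,B)$. If $\mu(A)>0$, one pair serves for a set of $x$ of positive $\mu$-measure. This set also has positive measure under the marginal of $Q$, so $T$ is not consistent for $Q$. The claim follows.

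Thus, for $\mu$-almost all $x$ and all rational $c>y_-(x)$, we have $\mathbf E\tau(x)=\infty$. By Lemma 3 below, $m_n(x)\le c$ infinitely often with probability one, and

$$\sum_{n=1}^\infty\frac1n\,\mathbf P\{m_n(x)\le c\}=\infty.\tag{7}$$

This gives the first half of (ii). The second half follows by changing the signs of the labels and of $T$. If $y_-(x)<y_+(x)$, we may take $y_-(x)<c<m(x)$. Then

$$\mathbf E\{(m_n(x)-m(x))^2\}\ge(m(x)-c)^2\,\mathbf P\{m_n(x)\le c\},$$

and (7) gives (iii). $\square$

In the two lemmas, $Z_1,Z_2,\ldots$ are i.i.d. with law $P$, and $g$ is a symmetric measurable $\{0,1\}$-valued function that satisfies (2) almost surely for independent samples from $P$. With probability one, (2) then holds for all pairs of disjoint finite subsamples of the sequence. Write

$$g[i,j]=g(Z_i,\ldots,Z_j),\qquad \tau_b=\inf\{n\ge1:\ g[1,n]=b\},\quad b=0,1.$$

When $g$ is the sign of a sum, Lemma 3 goes back to Sparre Andersen (1954) and Spitzer (1956). We check that the arguments in Feller (1971, chapter XII) need only (2).

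**LEMMA 3.** *We have $\mathbf E\tau_1=1/\mathbf P\{\tau_0=\infty\}$. If $\mathbf E\tau_1=\infty$, then $g[1,n]=0$ infinitely often with probability one, and $\sum_n\mathbf P\{g[1,n]=0\}/n=\infty$.*

PROOF. Cut the sequence into consecutive blocks, ending each block as soon as its value is 0. The cut points $0=N_0<N_1<\cdots$ form a renewal process, possibly terminating, with increments distributed as $\tau_0$.

An integer $n\ge1$ is a cut point if and only if $g[i,n]=0$ for all $i\le n$. Indeed, a completed block has value 0 and its proper initial segments have value 1, so by (2) all its final segments have value 0. If $n$ is a cut point, then $[i,n]$ consists of one such final segment and some completed blocks, so it has value 0. If $n$ is not a cut point, the unfinished block ending at $n$ has value 1.

Reversing the order of $Z_1,\ldots,Z_n$, we see that $n$ is a cut point with probability $\mathbf P\{\tau_1>n\}$. Summing over $n\ge0$ gives

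$$\mathbf E\tau_1=\sum_{k\ge0}\mathbf P\{\tau_0<\infty\}^k,$$

which is the identity. If $\mathbf E\tau_1=\infty$, all $N_k$ are finite almost surely, and $g[1,N_k]=0$ for $k\ge1$.

For the series, fix $n$. Call $j\in\{1,\ldots,n\}$ *good* if all final segments of $(Z_{j+1},\ldots,Z_n,Z_1,\ldots,Z_j)$ have value 0. The number $M$ of good indices is invariant under cyclic shifts of the sample. Every good index is a cut point, and $n$ is good exactly when it is a cut point. So on the event $[N_k=n]$, the index $n$ is good and $M\le k$. Hence, with $0/0=0$,

$$\mathbf P\{g[1,n]=0\}\ge\mathbf P\{M\ge1\}=n\,\mathbf E\left\{\frac{I_{n\text{ is good}}}{M}\right\}\ge n\sum_{k\ge1}\frac{\mathbf P\{N_k=n\}}k .$$

After division by $n$ and summation over $n$, the right side becomes $\sum_k1/k=\infty$. $\square$

**LEMMA 4.** *Assume that $\mathbf E\tau_1<\infty$. Let $h\ge0$ be bounded and measurable with $\mathbf E\{h(Z_1)\tau_1\}<1$, and let $Q$ be the probability measure proportional to $(1+h)P$. Then a sample of size $n$ from $Q$ has value 1 with probability tending to one.*

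PROOF. By Lemma 3, with positive probability $g[1,n]=1$ for all $n$. The event that $g[1,n]=1$ for all large $n$ is invariant under finite permutations, so it has probability one by the Hewitt–Savage law. This settles the case in which $\eta=\mathbf Eh(Z_1)$ is zero.

Let $\eta>0$. Take $Z_1',Z_2',\ldots$ i.i.d. with law $hP/\eta$, and let $N$ be binomial $(n,1/(1+\eta))$, all independent of each other and of the $Z_i$. Up to order, $Z_1,\ldots,Z_N,Z_1',\ldots,Z'_{n-N}$ is a sample of size $n$ from $Q$.

Start a block with $Z_1'$, and append $Z_1,Z_2,\ldots$ until the block has value 1. Possibly nothing is appended. Start the next block with $Z_2'$, using the $Z_i$ that follow, and so on. The numbers $L_1,L_2,\ldots$ of appended points are i.i.d., and

$$\eta\,\mathbf EL_1=\mathbf E\{h(Z_1)(\tau_1-1)\}<1.$$

Put $L=L_1+\cdots+L_{n-N}$. By the law of large numbers,

$$\frac{N-L}n\to\frac{1-\eta\,\mathbf EL_1}{1+\eta}>0\quad\text{in probability.}$$

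Given $N$ and the $Z_i'$, the variable $L$ is a stopping time for the $Z_i$. Hence $Z_{L+1},Z_{L+2},\ldots$ are i.i.d. with law $P$ and independent of $(N,L)$. By the first paragraph, with probability tending to one, $L<N$ and $g[L+1,N]=1$. On this event the sample is a disjoint union of blocks of value 1. Since $Q$ is absolutely continuous with respect to $P$, (2) applies almost surely, and the sample has value 1. $\square$

## 4. Sharpness of the rate.

Let $\gamma:[0,\infty)\to(0,1]$ be continuously differentiable and decrease to zero, with $\gamma'\ge-\gamma/4$. If $\int_0^\infty\gamma<\infty$, then $\sum_n\gamma(\log n)/n<\infty$, and part (iii) rules out the rate $\gamma(\log n)$ for every noisy distribution. Every other such rate occurs. The examples are Hilbert kernels with a slowly varying modification, a possibility mentioned without details by Devroye, Györfi and Krzyżak (1998, section 8).

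**PROPOSITION.** *If $\int_0^\infty\gamma=\infty$, there is a coherent consistent estimate with the following property. When $X$ is uniform on $[0,1]^d$ and $Y$ is bounded and independent of $X$,*

$$\sup_{x\in[0,1]^d}\mathbf E\{(m_n(x)-m(x))^2\}=O(\gamma(\log n)).$$

PROOF. Put

$$\ell(t)=\exp\int_0^t\gamma,\qquad k(t)=e^t\ell'(t),\qquad K(z)=k\big(\max\{0,-d\log\|z\|\}\big).$$

Then $\ell(t)\to\infty$ and $3/4\le(\log k)'\le1+\gamma$. Let $T$ be the average of the $y_i$ with weights proportional to $K(x-x_i)$, with the same convention at data points as for $H$. It is coherent. For $K_s=\min(K,k(s))$,

$$\int_{\|z\|\le1}K_s(z)\,dz=V_d\big(\ell(s)-1+\gamma(s)\ell(s)\big)\sim V_d\ell(s)\quad\text{as }s\to\infty.$$

To prove consistency, let $f$ be the density of $X$, and let $x$ be a Lebesgue point of $f$ and of $mf$ with $f(x)>0$. The level sets $\{K>\lambda\}$ are balls that shrink to the origin as $\lambda\to\infty$. Integrating over $\lambda$ gives

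$$\frac{\mathbf EK_s(x-X)}{\ell(s)}\to V_df(x),\qquad\frac{\mathbf E\{YK_s(x-X)\}}{\ell(s)}\to V_df(x)m(x).$$

Take $s=\log(Mn)$ with $M$ fixed. The variances of $\sum_iK_s(x-X_i)$ and $\sum_iY_iK_s(x-X_i)$ are

$$O(nk(s)\ell(s))=O(M\gamma(s)n^2\ell(s)^2).$$

Since $\gamma(s)\to0$, the ratio of the second sum to the first tends to $m(x)$ in probability. This ratio equals $m_n(x)$ except on an event of probability at most $V_df(x)/M+o(1)$. As $M$ is arbitrary, $T$ is consistent.

For the uniform example, let $w_i$ be the normalized weights. The mean squared error is $\mathrm{Var}\{Y\}\,\mathbf E\sum_iw_i^2$. Take $s=\log n$ and write $\gamma$ for $\gamma(s)$, so that $k(s)=n\gamma\ell(s)$. The cube contains at least a fraction $2^{-d}$ of every ball of radius at most $1/2$ centered in it. Hence $\mathbf EK_s(x-X)$ is of exact order $\ell(s)$, uniformly in $x$. By Chebyshev's inequality, $\sum_iK(x-X_i)$ exceeds a constant times $n\ell(s)$ outside an event of probability $O(\gamma)$. Since $\sum_iw_i^2\le1$,

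$$\mathbf E\sum_iw_i^2\le C\gamma+Cn\,\mathbf E\min\left\{1,\frac{\gamma^2K(x-X)^2}{k(s)^2}\right\}.$$

Now $k(s+v)/k(s)$ is at most $e^{3v/4}$ for $-s\le v\le0$, and at most $e^{(1+\gamma)v}$ for $v\ge0$. So $n$ times the last expectation is at most

$$\frac{\gamma^2}{\sqrt n}+V_d\gamma^2\int_{-\infty}^0e^{v/2}\,dv+V_d\int_0^\infty\min\{1,\gamma^2e^{2(1+\gamma)v}\}\,e^{-v}\,dv.$$

Splitting the last integral at $v=\log(1/\gamma)/(1+\gamma)$ bounds it by $2\gamma^{1/(1+\gamma)}\le3\gamma$. $\square$

For example, the rate $1/(\log n\,\log\log n)$ is possible, while $1/(\log n\,(\log\log n)^2)$ is not.

## 5. Discrimination rules.

Let the labels and the values of $T$ lie in $\{0,1\}$. Coherence now says that if two samples assign $x$ to the same class, so does their union. The Hilbert rule decides 1 when $\sum_i(2y_i-1)\|x-x_i\|^{-d}$ is positive and 0 when it is negative. Let $L_n=\mathbf P\{T(X;D_n)\ne Y\}$, and let $L^*$ be the Bayes risk.

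**COROLLARY.** *Let $T$ be a coherent rule with $L_n\to L^*$ whenever $X$ has a density.*

*(i) If $T$ is invariant, it agrees with the Hilbert rule whenever $x$ is not a data point and the sum above is not zero.*

*(ii) Whether or not $T$ is invariant, if $X$ has a density, then at $\mu$-almost all $x$ with $0<m(x)<1$, the decision $T(x;D_n)$ changes infinitely often with probability one. Moreover, $\sum_n(L_n-L^*)/n=\infty$ unless $m(X)\in\{0,1/2,1\}$ almost surely.*

PROOF. We have

$$L_n-L^*=\int|2m(x)-1|\ \mathbf P\{T(x;D_n)\ne I_{m(x)>1/2}\}\,\mu(dx).$$

So $L_n\to L^*$ is the same as consistency in the sense of (3) at the level $c=1/2$. Sections 2 and 3 treat one level at a time and introduce no new labels. They therefore apply with $\mathcal Y=\{0,1\}$ and $c=1/2$. In Part III, if $H(0;D)\ne1/2$, all the $D^{(k)}$ receive the Hilbert decision of $D$ once the neighborhood is small. The last assertion follows by integrating (7) and its counterpart with the classes exchanged. $\square$

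## 6. Extensions.

None of the three hypotheses of part (i) can be omitted. The nearest neighbor estimate, with ties averaged, is coherent and invariant. The $k_n$-nearest neighbor estimate, with $k_n\to\infty$ and $k_n/n\to0$, is invariant and consistent (Stone, 1977). The estimates of Section 4 are coherent and consistent, and they are even invariant under rigid motions.

The invariance cannot be enlarged to the affine group. For $d\ge2$ the Hilbert estimate is not affine invariant, so no coherent consistent estimate is. Without coherence, affine invariance is compatible with consistency (Biau, Devroye, Dujmović and Krzyżak, 2012).

Small samples play no special role. If (1) is assumed only for all samples of size at least $n_0$, then $T(x;n_0D)$ is a coherent estimate that agrees with $T$ on such samples. The Theorem then holds for $T$, with (i) restricted to $n\ge n_0$.

Finally, the Hilbert weights do not come from the linearity of the mean. Fix $0<\alpha<1$. Let $T$ be invariant and almost surely coherent, and suppose that it consistently estimates the conditional $\alpha$-quantile for all distributions in $\mathcal P$ for which that quantile is unique. Section 2 applies with this quantile in place of $m$. The only difference is that the change at the end of Part II now occurs at $p=1-\alpha$, so that $\kappa=\alpha/(1-\alpha)$. Use Lemma 2(a) with $s=\alpha\|z\|^{-d}$ at high points and $s=(1-\alpha)\|z\|^{-d}$ at low points. It follows that, for all labels and almost all locations, $T(x;D)$ is the $\alpha$-quantile of $y_1,\ldots,y_n$ with weights proportional to $\|x-x_i\|^{-d}$.

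## 7. References.

M. Barczy and Zs. Páles, "Axiomatic characterisation of generalized $\psi$-estimators," arXiv:2409.16240, 2024.

D. Barzilai, G. Kornowski, and O. Shamir, "Beyond benign overfitting in Nadaraya-Watson interpolators," arXiv:2502.07480, 2025.

M. Belkin, A. Rakhlin, and A. B. Tsybakov, "Does data interpolation contradict statistical optimality?," *Proceedings of AISTATS*, 2019; arXiv:1806.09471.

G. Biau, L. Devroye, V. Dujmović, and A. Krzyżak, "An affine invariant $k$-nearest neighbor regression estimate," *Journal of Multivariate Analysis*, vol. 112, pp. 24–34, 2012.

A. Billot, I. Gilboa, D. Samet, and D. Schmeidler, "Probabilities as similarity-weighted frequencies," *Econometrica*, vol. 73, pp. 1125–1136, 2005.

A. Billot, I. Gilboa, and D. Schmeidler, "Axiomatization of an exponential similarity function," *Mathematical Social Sciences*, vol. 55, pp. 107–115, 2008.

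L. Devroye, L. Györfi, and A. Krzyżak, "The Hilbert kernel regression estimate," *Journal of Multivariate Analysis*, vol. 65, pp. 209–227, 1998.

W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., John Wiley, New York, 1971.

I. Gilboa, O. Lieberman, and D. Schmeidler, "Empirical similarity," *Review of Economics and Statistics*, vol. 88, pp. 433–444, 2006.

I. Gilboa and D. Schmeidler, "Inductive inference: an axiomatic approach," *Econometrica*, vol. 71, pp. 1–26, 2003.

P. P. Mitra and C. Sire, "AI without networks," arXiv:2106.03354, first version 2021.

M. Pivato, "Variable-population voting rules," *Journal of Mathematical Economics*, vol. 49, pp. 210–221, 2013.

D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," *Proceedings of the 23rd ACM National Conference*, pp. 517–524, 1968.

J. H. Smith, "Aggregation of preferences with variable electorate," *Econometrica*, vol. 41, pp. 1027–1041, 1973.

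E. Sparre Andersen, "On the fluctuations of sums of random variables II," *Mathematica Scandinavica*, vol. 2, pp. 195–223, 1954.

F. Spitzer, "A combinatorial lemma and its application to probability theory," *Transactions of the American Mathematical Society*, vol. 82, pp. 323–339, 1956.

C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, pp. 595–645, 1977.

A. D. Taylor and W. S. Zwicker, *Simple Games*, Princeton University Press, Princeton, 1999.

Y. Wang and C. Scott, "Consistent interpolating ensembles via the manifold-Hilbert kernel," arXiv:2205.09342, 2022.

H. P. Young, "Social choice scoring functions," *SIAM Journal on Applied Mathematics*, vol. 28, pp. 824–838, 1975.
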